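# Minimax regret of kernel contextual bandits under margin conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many contextual decision problems, the best action is clearly better than the others for most contexts. Margin conditions express this property. Their effect on regret is known for linear and Hölder rewards under assumptions on the context distribution. We determine it for rewards in a reproducing kernel Hilbert space, without such assumptions. We give an algorithm whose regret adapts to the frequency of small gaps, for every bounded kernel and every context sequence that does not react to the learner. For Matérn kernels, and for linear rewards in unbounded dimension, we prove lower bounds that match up to logarithmic factors for every margin exponent. The minimax exponent has two regimes, and it improves polynomially on existing bounds. Under a hard margin, we prove a corresponding lower bound for general kernels.

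## I. Introduction

Sequential decisions are often made after looking at side information. A physician, for example, examines a patient, selects one of $K$ treatments, and observes the outcome of that treatment only. Contextual bandits formalize this situation. A common nonparametric model assumes that the mean reward of each action lies in a reproducing kernel Hilbert space (RKHS) [1], [2].

Worst-case regret bounds are driven by instances in which the best two actions are nearly tied in every round. For most patients, however, one treatment is clearly preferable. The margin condition with exponent $\alpha$ captures this: a gap of at most $\delta$ occurs with probability $O(\delta^\alpha)$. To our knowledge, the minimax regret under this condition was not known for any Matérn kernel and any $\alpha>0$.

The difficulty lies in the two parts of the error of a kernel estimate, noise and bias. Confidence-bound methods control both at every input. This forces weak regularization and, hence, much exploration. Regression-based methods control both on average. This ignores the light tails of the noise, which are what makes a large gap easy to detect.

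We control the noise at each input and the bias on average. Our confidence test contains no bias term until a pointwise bias bound has become affordable. Before that, the learner checks a small random fraction of its predictions. For a Matérn kernel of smoothness $\nu$ in dimension $d$, set $p=d/(2\nu+d)$. We show that the minimax regret over $T$ rounds is $T^{e(p,\alpha)}$ up to logarithmic factors, where

$$
e(p,\alpha)=\max\left\{\frac{1+2p}{2+2p+\alpha},\ \frac{1+p}{2+2p+\alpha(1-p)}\right\}. \tag{1}
$$

**Contributions.** We
- bound the regret for every bounded kernel and every distribution of gaps, with an algorithm that does not know the margin (Theorem 1);
- prove a corresponding lower bound for general kernels under a hard margin (Theorem 2);
- determine the minimax regret in $T$, $K$, and the whole gap distribution for Matérn kernels and for the linear kernel in unbounded dimension (Theorem 3);
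- derive the exponent (1), also when exact ties are allowed (Corollary 2 and Proposition 1).

## II. Related work

**Kernel contextual bandits.** SupKernelUCB [2] has regret $\tilde O(T^{(1+p)/2})$ for Matérn kernels. Reductions to regression [3], [4], combined with optimal Sobolev regression [5], give $\tilde O(T^{(1+2p)/(2+2p)})$. For linear rewards in unbounded dimension, the rate is $T^{3/4}$ [3], [6]. None of these bounds improves with $\alpha$. The kernel $\epsilon$-greedy method of [7] is analyzed under a margin condition when the RKHS is finite-dimensional.

**Margin conditions.** Minimax rates for Hölder rewards appear in [8]–[10]. These works assume a context density that is bounded from below, and [10] also assumes regular decision regions. We assume neither, so the rates are not comparable. Classification without a lower density bound is treated in [11].

**Gap-dependent bounds.** Under a hard margin $\Delta$, optimistic linear bandits have regret of order $1/\Delta$ times a polynomial in the dimension [12]. For general classes, the regret of regression divided by $\Delta$ is not attainable [3], and the bounds of [13] contain an additional disagreement coefficient. Our bound for RKHS balls contains no such coefficient.

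**Techniques.** Our algorithm combines known devices. Independent elimination layers go back to [14] and are used in [2]. Requesting observations at points of large variance is standard in selective sampling [15], [16]. Checking predictions at random is the idea of apple tasting [17]. We separate noise from bias through a noise-free estimate, as in [18], [19], and sum the bias with an identity from [20]. Our lower bounds use bump functions, as in [11], [21], and restricted invertibility [22]. A lower bound for general kernels without contexts or margins is given in [23].

## III. Problem setting and background

### A. Background

There are $K\ge2$ arms and $T\ge2$ rounds. In round $t$, the learner sees a context $x_t\in\mathcal X$, plays an arm $a_t$, and observes a reward with mean $f_{a_t}(x_t)$. Its regret is

$$
R_T=\mathbb E\sum_{t=1}^T\Big(\max_a f_a(x_t)-f_{a_t}(x_t)\Big).
$$

**Assumption 1.** The kernel $k$ is known and satisfies $k(x,x)\le1$. Every $f_a$ lies in its RKHS $\mathcal H$, with $\|f_a\|\le1$.

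**Assumption 2.** The contexts are drawn from an arbitrary, unknown joint law before the interaction starts. Given the contexts and the past, the law of the reward depends only on $(t,x_t,a_t)$, and the centered reward is 1-sub-Gaussian.

Larger known bounds on the norm and the noise reduce to this case by rescaling the rewards. Assumption 2 covers i.i.d. contexts as well as any fixed sequence.

### B. Problem setting

Let $\Delta_t$ be the difference between the largest and the second largest of $f_1(x_t),\dots,f_K(x_t)$. It is zero in case of a tie. An instance has *margin profile* $N$, a nondecreasing function with values in $[0,T]$, if

$$
\sum_{t=1}^T\mathbb P(\Delta_t\le\delta)\le N(\delta)\qquad\text{for all }\delta>0. \tag{2}
$$

The margin condition with exponent $\alpha$ corresponds to $N(\delta)=T\min\{1,C_0\delta^\alpha\}$. A hard margin $\Delta$ corresponds to $N(\delta)=T\,\mathbf 1\{\delta\ge\Delta\}$. We seek the minimax regret $R^*(N)$ over all instances with profile $N$.

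Throughout, $L=2\log(2KT)$.

## IV. Preliminaries

### A. Information gain

Let $\mathbf K$ denote the kernel matrix of points $x_1,\dots,x_n$. We use the following version of the maximal information gain:

$$
\gamma(z)=\sup_{n\ge1}\ \sup_{x_1,\dots,x_n}\log\det\Big(I+\frac zn\mathbf K\Big).
$$

This function is nondecreasing, with $\gamma(z)\le z$ and $\gamma(cz)\le c\gamma(z)$ for $c\ge1$. In particular, it is continuous.

**Definition 1.** For $n\ge0$ and $\epsilon>0$, with $\min\emptyset=\infty$, let

$$
\Gamma(n)=\min\{G\ge1:\gamma(n/G)\le G\},\qquad
\Lambda(\epsilon)=\min\{G\ge1:\gamma(G/\epsilon^2)\le G\}.
$$

The function $\Gamma$ is nondecreasing and satisfies $\Gamma(cn)\le c\Gamma(n)$ for $c\ge1$. The function $\Lambda$ is nonincreasing. Informally, $\Gamma(n)$ is the dimension needed to predict well on average over $n$ inputs, and $\Lambda(\epsilon)$ is the dimension needed for accuracy $\epsilon$ at every input.

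### B. Kernel ridge regression

Let $\|f\|\le1$. Given points $x_1,\dots,x_n$, let $\mathbf f$ be the vector of values of $f$, let $\mathbf y$ be the noisy observations, and let $\mathbf k_x=(k(x,x_j))_j$. For a ridge parameter $\tau>0$, define

$$
\hat f(x)=\mathbf k_x^\top(\mathbf K+\tau I)^{-1}\mathbf y,\qquad
\bar f(x)=\mathbf k_x^\top(\mathbf K+\tau I)^{-1}\mathbf f,
$$

$$
w(x)^2=\frac{k(x,x)-\mathbf k_x^\top(\mathbf K+\tau I)^{-1}\mathbf k_x}{\tau}.
$$

We call $\hat f-\bar f$ the *noise error* and $b=f-\bar f$ the *bias*. Neither $b$ nor $w$ depends on the observed values.

**Lemma 1.**

(a) $|b(x)|\le\sqrt\tau\,w(x)$ for all $x$.

(b) Let all points be fixed, and let the noise variables be independent and 1-sub-Gaussian. If $w(x)^2\le\epsilon^2/L$, then $\mathbb P(|\hat f(x)-\bar f(x)|>\epsilon)\le1/(KT)$.

(c) Let $b_j$ and $w_j$ be the values at $x_j$ computed from $x_1,\dots,x_{j-1}$. Then

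$$
\sum_{j=1}^n\log(1+w_j^2)\le\gamma(n/\tau),\qquad\sum_{j=1}^n\frac{b_j^2}{1+w_j^2}\le\tau .
$$

These facts are known; see [19, Lem. 1] for (a), [2] for (b), and [12], [20] for (c). Appendix A contains a short proof.

## V. Kernel contextual bandits under margin conditions

We first construct an estimator that decides when it needs an observation. We then use it to eliminate arms.

### A. An estimator with random audits

The estimator has an accuracy parameter $\epsilon\in(0,1]$ and learns one function $f$ with $\|f\|\le1$. When *called* at a point, it either *requests* a noisy observation there or *answers* with a prediction. An answer is *wrong* if its error exceeds $3\epsilon$.

Set $\theta=\epsilon^2/L$. The estimator works in epochs $i=0,1,\dots$, each of which starts without data. In epoch $i$, let

$$
G=\min\{\Gamma(2^i),\Lambda(\epsilon)\},\qquad m=4G/\theta .
$$

- If $\Gamma(2^i)<\Lambda(\epsilon)$, the epoch is *audited*. It lasts $2^i$ calls and uses $\tau=mG/2^i$ and $q=\min\{1,m/2^i\}$.
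- Otherwise, the epoch is *final*. It never ends and uses $\tau=4L$ and $q=0$.

In both cases, Definition 1 gives

$$
\gamma(m/\tau)\le G. \tag{3}
$$

On a call at $x$, the estimator tosses a coin with heads probability $q$. It requests an observation if the coin shows heads or if $w(x)^2>\theta$. Otherwise, it answers $\hat f(x)$.

We say that the calls are *admissible* if there are at most $KT$ of them and there is a random element $W$, independent of the coins, with two properties:

1. $W$ and the first $j-1$ coins determine whether there is a $j$th call, and its point.
2. Given $W$ and all coins, the noise variables are independent and 1-sub-Gaussian.

The next two lemmas assume admissible calls. Their expectations are conditional on $W$ and on the coins of earlier epochs.

**Lemma 2.** The expected number of requests in an epoch is at most $12LG/\epsilon^2$.

*Proof.* Let $Q$ be the number of requests, $Q_0$ the number of heads, and $Q_1$ the number of calls with $w^2>\theta$. Since $\log(1+\theta)\ge\theta/2$, Lemma 1(c) and (3) give

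$$
Q_1\theta/2\le\gamma(Q/\tau)\le G(1+Q/m).
$$

Thus $Q_1\le(m+Q)/2$. Together with $Q\le Q_0+Q_1$, this yields $Q\le2Q_0+m$. As $\mathbb EQ_0\le m$, we obtain $\mathbb EQ\le3m$. ∎

In an audited epoch, $\tau$ can be polynomially large, so Lemma 1(a) does not make the bias small. The coins nevertheless limit how often it is large.

**Lemma 3.** The expected number of answers in an epoch with $|b|>2\epsilon$ is at most $G/(2\epsilon^2)$.

*Proof.* In the final epoch, Lemma 1(a) gives $|b|\le\sqrt{4L\theta}=2\epsilon$ for every answer. In an audited epoch with $q=1$, there are no answers.

In the remaining case, $\tau/q=G$. Let $Z_j$ be the value of $b^2\,\mathbf 1\{w^2\le\theta\}$ at call $j$. It is determined before coin $j$ is tossed. Every head leads to a request, and $\theta\le1$. Lemma 1(c), applied to the requested points, therefore gives

$$
q\,\mathbb E\sum_jZ_j=\mathbb E\sum_{j:\ \text{heads}}Z_j\le2\tau .
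$$

Hence $\mathbb E\sum_jZ_j\le2G$. Each answer with $|b|>2\epsilon$ contributes more than $4\epsilon^2$ to this sum. ∎

**Corollary 1.** Suppose that the calls are admissible and that their expected number is at most $\bar n$. Then the expected total number of requests and wrong answers is at most

$$
14L^2\,\frac{\min\{\Gamma(\bar n),\Lambda(\epsilon)\}}{\epsilon^2}.
$$

*Proof.* A wrong answer has $|b|>2\epsilon$ or a noise error above $\epsilon$. Given $W$ and the coins, all called and requested points are fixed. By Lemma 1(b), the expected number of answers of the second kind is at most one.

By Lemmas 2 and 3, epoch $i$ contributes at most $13L\min\{\Gamma(2^i),\Lambda(\epsilon)\}/\epsilon^2$ further events in expectation, provided that it receives a call. This requires at least $2^i$ calls, which has probability at most $\min\{1,\bar n/2^i\}$. The properties of $\Gamma$ give $\min\{1,\bar n/2^i\}\,\Gamma(2^i)\le\Gamma(\bar n)$. There are at most $\log_2(2KT)\le L$ epochs. ∎

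### B. Bandit learning

Let $\bar\ell=\lceil\log_2T\rceil$ and $\delta_\ell=2^{1-\ell}$. For each layer $\ell\in\{0,\dots,\bar\ell-1\}$ and each arm $a$, the learner keeps a separate estimator $E_{\ell,a}$ of $f_a$, with accuracy parameter $\delta_\ell/24$.

**Algorithm 1** (round $t$).

1. Set $S=\{1,\dots,K\}$.
2. For $\ell=0,\dots,\bar\ell-1$:
   - If $|S|=1$, go to step 3.
   - Call $E_{\ell,a}$ at $x_t$ for the arms $a\in S$ in increasing order. At the first request, play that arm, give the reward to that estimator only, and end the round.
   - If all of them answer, remove from $S$ every arm whose answer is more than $\delta_\ell/4$ below the largest answer.
3. Play any arm in $S$ and discard the reward.

A round needs at most $KL$ kernel ridge predictions. The algorithm does not use the margin profile.

**Theorem 1.** Under Assumptions 1 and 2, on every instance with margin profile $N$, Algorithm 1 satisfies $R_T\le CL^3\Psi+2$. Here $C$ is an absolute constant and

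$$
\Psi=\sup_{0<\delta\le2}\ \min\left\{\delta N(\delta),\ \frac{K\,\Gamma(N(\delta))}{\delta},\ \frac{K\,\Lambda(\delta/24)}{\delta}\right\}.
$$

*Proof.* We first check admissibility. Given the contexts, draw an independent reward for every triple $(t,\ell,a)$, and reveal it if $E_{\ell,a}$ makes a request in round $t$. This does not change the law of the actions. Order the estimators lexicographically. The calls to an estimator are determined by the contexts and by the coins and rewards of the estimators before it. We take these variables as $W$.

Next, suppose that a round reaches layer $\ell$ without a wrong answer. We claim that

$$
S\text{ contains an optimal arm, and every arm in }S\text{ has regret at most }\delta_\ell. \tag{4}
$$

This holds for $\ell=0$, because $|f_a|\le1$. If it holds at layer $\ell$ and all answers there have error at most $\delta_\ell/8$, then the optimal arm survives. Every survivor has regret at most $\delta_\ell/4+2\delta_\ell/8=\delta_{\ell+1}$. This proves (4).

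*Charge* a round to the first layer at which it has a request or a wrong answer, if there is one. Let $C_\ell$ be the number of rounds charged to layer $\ell$. Since $S$ only shrinks, such a round has regret at most $\delta_\ell$, whatever happens in later layers. An uncharged round has regret at most $\delta_{\bar\ell}\le2/T$. Therefore,

$$
R_T\le2+\sum_{\ell<\bar\ell}\delta_\ell\,\mathbb EC_\ell. \tag{5}
$$

Let $T_\ell$ be the number of rounds with a call at layer $\ell$, and write $N_\ell=N(\delta_\ell)$. If such a round has not been charged earlier, then (4) and $|S|\ge2$ imply $\Delta_t\le\delta_\ell$. Hence,

$$
\mathbb EC_\ell\le N_\ell,\qquad\mathbb ET_\ell\le N_\ell+\sum_{j<\ell}\mathbb EC_j. \tag{6}
$$

Let $\beta=28\cdot24^2L^2$. We show by induction that $\delta_\ell\,\mathbb EC_\ell\le\beta\Psi$. If $\delta_\ell N_\ell\le\beta\Psi$, this follows from (6). Otherwise, the induction hypothesis gives

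$$
\sum_{j<\ell}\mathbb EC_j\le\beta\Psi\sum_{j<\ell}\frac1{\delta_j}\le\frac{\beta\Psi}{\delta_\ell}<N_\ell,
$$

so that $\mathbb ET_\ell\le2N_\ell$. Corollary 1, applied to the $K$ estimators of the layer, yields

$$
\delta_\ell\,\mathbb EC_\ell\le\beta\,\frac{K\min\{\Gamma(N_\ell),\Lambda(\delta_\ell/24)\}}{\delta_\ell}.
$$

Since $\delta_\ell N_\ell>\Psi$, the definition of $\Psi$ forces the fraction to be at most $\Psi$. This completes the induction. The theorem follows from (5) and $\bar\ell\le L$. ∎

**Remark 1.** In the model of [1], [2], each round offers $K$ points, and a single $f\in\mathcal H$ gives their mean rewards. One then uses one estimator per layer. It receives at most $KT_\ell$ calls. These are admissible, because requests do not depend on observed values. The same proof gives Theorem 1 with $\Gamma(KN(\delta))$ in place of $K\Gamma(N(\delta))$ and $\Lambda$ in place of $K\Lambda$.

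## VI. Optimality

### A. Lower bounds for general kernels

In our hard instances, arm 1 is best unless another arm has a hidden spike at the current context. The learner must either search for the spikes or miss them.

**Lemma 4.** Let $M,m\ge1$ be integers, let $0\le n\le T$, and let $0<2\delta\le H\le1/2$. Let the contexts be i.i.d. on a disjoint union $U_0\cup\dots\cup U_M$, where each $U_j$ with $j\ge1$ has probability $n/(MT)$. Suppose that the unit ball of $\mathcal H$ contains

- a function $f_1$ with values in $[\delta,H-\delta]$ on $U_1\cup\dots\cup U_M$;
- for each $J\subseteq\{1,\dots,M\}$ with $|J|\le m$, a function $g_J$ that equals $H\,\mathbf 1\{j\in J\}$ on $U_j$, for $j=0,\dots,M$.

Then, for every learner, there are disjoint sets $J_2,\dots,J_K$ of size at most $m$ such that the instance with $f_a=g_{J_a}$ for $a\ge2$ and rewards in $\{-1,1\}$ satisfies

$$
R_T\ge\frac{\delta}{512}\min\left\{n,\ \frac{KM}{H^2},\ \frac{Kmn}{M}\right\}.
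$$

In this instance, the gap is at least $\delta$ on $U_1\cup\dots\cup U_M$.

The information gain guarantees that such spikes exist.

**Lemma 5.** If $\gamma(z)>G>0$, there are $\lfloor G/(8\log(e+z))\rfloor$ points whose kernel matrix satisfies $\mathbf K\succeq\frac{G}{8z}I$.

Both lemmas are proved in Appendix A.

**Theorem 2.** Suppose that the unit ball of $\mathcal H$ contains a function $h$ with $h_0=\inf h>0$, and let $0<\delta\le h_0^2/4$. For every learner, there is an instance with i.i.d. contexts and all gaps at least $\delta$ such that

$$
R_T\ge\frac{c\,h_0^2}{\log(e+T)}\min\left\{\delta T,\ \frac{K\,\Gamma(T)}{\delta},\ \frac{K\,\Lambda(6\delta/h_0)}{\delta}\right\},
$$

where $c>0$ is an absolute constant.

*Proof.* We apply Lemma 4 with $n=T$, $H=2\delta/h_0$, $f_1=\delta h/h_0$, $U_0=\emptyset$, and singletons $U_j$. Write $G^*=\min\{\Gamma(T),\Lambda(3H)\}$ and $\lambda=\log(e+T)$.

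If $G^*\le16\lambda$, take $M=m=1$, any point $x$, $g_\emptyset=0$, and $g_{\{1\}}=Hh/h(x)$.

Otherwise, set $G=G^*/2$ and $z=\min\{T/G,\,G/(9H^2)\}\le T$. Definition 1 gives $\gamma(z)>G$. Lemma 5 provides $M=\lfloor G/(8\lambda)\rfloor\ge1$ points with $\mathbf K\succeq\sigma I$, where

$$
\sigma=\frac G{8z}\ge\max\Big\{H^2,\frac{G^2}{8T}\Big\}.
$$

Let $m=\lfloor\sigma/H^2\rfloor$, and let $g_J$ be the minimum-norm interpolant of the required values. Then $\|g_J\|^2\le H^2|J|/\sigma\le1$ for $|J|\le m$. Moreover, $mT/M\ge G^2/(16H^2M)\ge M/H^2$.

In both cases, $M\ge G^*/(32\lambda)$, and Lemma 4 gives $R_T\ge\frac{\delta}{512}\min\{T,KM/H^2\}$. ∎

The condition on $h$ holds for Gaussian and Matérn kernels on bounded domains, with $h=k(x_0,\cdot)$, and for every kernel with an intercept. For a hard margin $\Delta\le h_0^2/4$, take the supremum over $\delta\in[\Delta,h_0^2/4]$. Theorems 1 and 2 then agree up to logarithmic factors and constants depending on $h_0$, including one in the argument of $\Lambda$.

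### B. Minimax rates

We now consider two kernels:

- the Matérn kernel of smoothness $\nu>0$ on $[0,1]^d$, with $p=d/(2\nu+d)$;
- the linear kernel on the unit ball of $\ell_2$, with $p=1$.

**Theorem 3.** For each of these kernels, there are constants $c,C>0$ and $\delta_*\in(0,1/4]$ with the following property. For all $K$ and $T$, and every profile with $N(\delta_*)=T$,

$$
c\,\Psi_p\le R^*(N)\le CL^3\,\Psi_p,
$$

where

$$
\Psi_p=\sup_{0<\delta\le\delta_*}\min\left\{\delta N(\delta),\ \frac{K\,N(\delta)^{p/(1+p)}}{\delta},\ K\delta^{-\frac{1+p}{1-p}}\right\}.
$$

For $p=1$, the last term is omitted. The lower bound holds with i.i.d. contexts. In the Matérn case, they have a Lebesgue density of at most $8^d$.

The proof is in Appendix A. The condition $N(\delta_*)=T$ means that the profile restricts only small gaps.

**Corollary 2.** Fix $K$, $\alpha\ge0$, and $C_0\ge\delta_*^{-\alpha}$. Under the margin condition with exponent $\alpha$, the minimax regret lies between $c\,T^{e(p,\alpha)}$ and $C\,T^{e(p,\alpha)}\log^3T$ for all large $T$, with constants that do not depend on $T$.

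*Proof.* Up to constants, the three terms in $\Psi_p$ are

$$
u_1=T\delta^{1+\alpha},\qquad u_2=(T\delta^\alpha)^{p/(1+p)}/\delta,\qquad u_3=\delta^{-(1+p)/(1-p)}.
$$

If $\alpha\le1+1/p$, then $u_1$ is increasing and $u_2$ is nonincreasing. They cross at $\delta=T^{-1/(2+2p+\alpha)}$, where $u_1=u_2=\delta^{-1-2p}\le u_3$. This gives the first exponent in (1).

If $\alpha>1+1/p$ and $p<1$, then $u_2$ is increasing and $u_3$ is decreasing. They cross at $\delta=T^{-(1-p)/(2+2p+\alpha(1-p))}$, where $u_1=\delta^{-2p/(1-p)}u_3\ge u_3$. This gives the second exponent. If $\alpha>2$ and $p=1$, both remaining terms are increasing, and the supremum has order $\sqrt T$. This is again the second exponent.

Finally, the first exponent is at least the second exactly when $\alpha\le1+1/p$. ∎

Condition (2) counts an exact tie as a small gap. The margin condition of [8]–[10] does not count ties. This larger class has the same exponent.

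**Proposition 1.** In (2), replace $\Delta_t$ by the smallest positive regret of an arm in round $t$, or by $\infty$ if there is none. In the setting of Corollary 2, the minimax regret is still $T^{e(p,\alpha)}$ up to logarithmic factors.

The proof, in Appendix B, extends Algorithm 1 by a step that uses $\alpha$.

### C. Comparison and limitations

The table lists regret exponents. The third row is what the first and third terms of $\Psi_p$ give on their own. It represents a gap-dependent analysis of layered elimination with pointwise confidence bounds, and we include it as a stronger baseline.

| Bound | Exponent | $p=\frac12,\ \alpha=1$ | $p=\frac12,\ \alpha=6$ | $p=1,\ \alpha=2$ |
|---|---|---|---|---|
| SupKernelUCB [2] | $\frac{1+p}{2}$ | 3/4 | 3/4 | 1 |
| Regression [3]–[5] | $\frac{1+2p}{2+2p}$ | 2/3 | 2/3 | 3/4 |
| Pointwise bounds only | $\frac{1+p}{2+\alpha(1-p)}$ | 3/5 | 3/10 | 1 |
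| Corollary 2 (minimax) | $e(p,\alpha)$ | 1/2 | 1/4 | 1/2 |

For every $p\in(0,1]$ and $\alpha>0$, the last exponent is strictly smaller than the other three. For Matérn kernels and $\alpha\le1+1/p$, the regret per round equals the classification rate of [11] for smoothness $\nu+d/2$ without a lower density bound. For larger $\alpha$, the search for rare spikes dominates.

Our guarantees hold in expectation and leave logarithmic gaps. They do not cover contexts that react to the learner. A lower bound on the context density may also permit faster rates.

## VII. Conclusions

We determined the minimax regret of Matérn and dimension-free linear contextual bandits under margin conditions, up to logarithmic factors. At each gap size, the learner pays the least of three costs: accepting the gap, learning the rewards on average, or learning them at every input. Random audits make the second option available together with pointwise control of the noise. Whether the same rates hold for adaptively chosen contexts remains open.

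## Appendix

### A. Proofs

**1) Proof of Lemma 1.** Let $\varphi(x)=k(x,\cdot)$ and $V=\tau I+\sum_j\varphi(x_j)\otimes\varphi(x_j)$. Then $w(x)^2=\langle\varphi(x),V^{-1}\varphi(x)\rangle$ and $b(x)=\tau\langle\varphi(x),V^{-1}f\rangle$. The Cauchy–Schwarz inequality and $V\succeq\tau I$ give (a).

The noise error is a linear combination of the noise variables with coefficients $\langle\varphi(x),V^{-1}\varphi(x_j)\rangle$. Their squares sum to at most $w(x)^2$. The probability in (b) is thus at most $2e^{-L/2}=1/(KT)$.

When the $j$th point is added to $\mathbf K+\tau I$, the Schur complement is $\tau(1+w_j^2)$. The block formulas for the determinant and the inverse give

$$
\prod_j(1+w_j^2)=\det(I+\mathbf K/\tau),\qquad
\sum_j\frac{b_j^2}{\tau(1+w_j^2)}=\mathbf f^\top(\mathbf K+\tau I)^{-1}\mathbf f.
$$

The last expression equals $\langle f,(I-\tau V^{-1})f\rangle\le1$. This proves (c). ∎

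**2) Proof of Lemma 4.** Describe an instance by $\omega\in\{1,\dots,K\}^M$, with $J_a=\{j:\omega_j=a\}$. Then $\omega_j$ is the best arm on $U_j$, and every other arm has regret at least $\delta$ there. Let

$$
\rho=\min\Big\{\frac1{K-1},\frac m{2M}\Big\}.
$$

Draw $\omega$, independently of the contexts, among the vectors with $|J_a|\le m$ for all $a\ge2$. Its probability is proportional to $\rho^{|\{j:\omega_j\ne1\}|}$.

Fix $j$. Call an arm $a\ge2$ *free* if it occurs fewer than $m$ times in the other coordinates $\omega_{-j}$. Let $r_j$ be the number of free arms. Given $\omega_{-j}$, we have $\omega_j=1$ with probability $1/(1+\rho r_j)\ge1/2$. Each free arm has conditional probability in $[\rho/2,\rho]$, and the remaining arms have probability zero. In particular, each arm $a\ge2$ occurs at most $M\rho\le m/2$ times in expectation. Markov's inequality gives $\mathbb Er_j\ge(K-1)/2$.

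Condition on $\omega_{-j}$ and on the contexts. Let $n_j$ be the number of contexts in $U_j$, and let $V_a$ be the number of plays of arm $a$ on them. Write $\mathbb E_a$ for the expectation under $\omega_j=a$. The conditional expected regret on $U_j$ is at least

$$
\frac\delta2\sum_{a\text{ free}}\Big(\mathbb E_1V_a+\rho\,\mathbb E_a[n_j-V_a]\Big). \tag{7}
$$

The reward laws under $\omega_j=1$ and $\omega_j=a$ differ only for arm $a$ on $U_j$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is $-\frac12\log(1-H^2)\,\mathbb E_1V_a\le H^2\,\mathbb E_1V_a$.

Let $v=\frac18\min\{H^{-2},\rho n_j\}$. If $\mathbb E_1V_a<v$, Pinsker's inequality bounds the total variation distance by $1/4$. Then $\mathbb E_aV_a\le v+n_j/4\le n_j/2$. Hence every summand in (7) is at least $v$.

It remains to average over $n_j$. For a binomial variable $Z$ with mean $\mu$, and for $u\ge1$,

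$$
\mathbb E\min\{u,Z\}\ge u\big(1-\mathbb Ee^{-Z/u}\big)\ge u\big(1-e^{-\mu/(2u)}\big)\ge\tfrac14\min\{u,\mu\}.
$$

We apply this with $u=1/(\rho H^2)$ and $\mu=n/M$, and sum over $j$. The regret averaged over $\omega$ is at least

$$
\frac{\delta(K-1)}{128}\min\Big\{\frac M{H^2},\ \rho n\Big\}.
$$

Inserting $\rho$ and using $K-1\ge K/2$ proves the claim. ∎

**3) Proof of Lemma 5.** We use the following form of restricted invertibility. Every nonzero positive semidefinite $n\times n$ matrix $A$ has a principal submatrix of order $\lfloor\operatorname{tr}A/(4\|A\|)\rfloor$ whose eigenvalues are all at least $\operatorname{tr}A/(4n)$. This is [22, Thm. 2], applied with parameter $1/2$ to $A^{1/2}$ and the standard basis.

Choose $n$ points with $\log\det(I+z\mathbf K/n)>G$. Let $\lambda_i\in[0,1]$ be the eigenvalues of $\mathbf K/n$, and define

$$
F(u)=\sum_i\log(1+u\lambda_i),\qquad D(u)=\sum_i\min\{1,u\lambda_i\}.
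$$

The ratio $D(u)/u$ is continuous, nonincreasing, and at least $F'(u)$. For small $u$, it equals $\sum_i\lambda_i>G/z$. Let $u$ be the largest number in $(0,z]$ with $D(u)/u\ge G/(2z)$. Then $F(u)\ge F(z)-G/2>G/2$. Since $F(u)\le D(u)\log(e+z)$, we obtain $D(u)\ge G/(2\log(e+z))$.

Let $A$ be the matrix $\mathbf K$ with its eigenvalues capped at $n/u$. Then $A\preceq\mathbf K$, $\|A\|\le n/u$, and $\operatorname{tr}A=nD(u)/u$. So $A$ has a principal submatrix of order at least $\lfloor D(u)/4\rfloor$ with eigenvalues at least $D(u)/(4u)\ge G/(8z)$. The same bound holds for the corresponding submatrix of $\mathbf K$, and for its principal submatrices. ∎

**4) Proof of Theorem 3.** The Matérn RKHS consists of the restrictions of the Sobolev space $H^s(\mathbb R^d)$, where $s=\nu+d/2$, with an equivalent norm [24, Ch. 10]. Note that $p=d/(2s)$.

*Upper bound.* We first show that $\gamma(z)\le\kappa z^p$ for a constant $\kappa$. For $p=1$, this was noted in Section IV. In the Matérn case, extend $f\in\mathcal H$ to $\mathbb R^d$. Multiply it by a smooth cutoff that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$, and periodize. The result has periodic Sobolev norm at most $C\|f\|$. By Aronszajn's inclusion theorem [25], $C'\tilde k-k$ is then positive semidefinite on $[0,1]^d$, where

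$$
\tilde k(x,x')=\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-s}e^{2\pi\mathrm i\,j\cdot(x-x')/3}.
$$

Each summand has rank one, and $A\mapsto\log\det(I+A)$ is monotone and subadditive on positive semidefinite matrices. Therefore,

$$
\gamma(z)\le\sum_{j\in\mathbb Z^d}\log\big(1+C'z(1+|j|^2)^{-s}\big)\le\kappa z^p.
$$

It follows that $\Gamma(n)\le C\max\{1,n\}^{p/(1+p)}$. For $p<1$ and $\epsilon\le1$, it also follows that $\Lambda(\epsilon)\le C\epsilon^{-2p/(1-p)}$.

These bounds give $\Psi\le C\Psi_p$. Indeed, if $\delta\le\delta_*$ and $N(\delta)<1$, the minimum in $\Psi_p$ is its first term. If $\delta>\delta_*$, each term of $\Psi$ is at most a constant times its value at $\delta_*$. Theorem 1 now applies, and its additive constant is absorbed because $\Psi_p\ge\delta_*$.

*Lower bound.* Fix $\delta\le\delta_*$, and set $n=N(\delta)$ and $H=2\delta$. For every $M$, we construct sets $U_0,\dots,U_M$ and functions $\psi_1,\dots,\psi_M$. Each $\psi_j$ equals one on $U_j$ and zero on the other sets, and

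$$
\Big\|\sum_{j\in J}\psi_j\Big\|^2\le C_1|J|\,M^{(1-p)/p}. \tag{8}
$$

We also construct $f_1$, equal to $\delta$ on $U_1,\dots,U_M$ and larger than $\delta_*$ on $U_0$.

For the linear kernel, take orthonormal vectors $e_{-1},e_0,\dots,e_M$. Let $U_0=\{e_0\}$, $U_j=\{(e_{-1}+e_j)/\sqrt2\}$, $\psi_j=\sqrt2\langle e_j,\cdot\rangle$, and $f_1=\langle\sqrt2\delta e_{-1}+2\delta_*e_0,\cdot\rangle$.

For the Matérn kernel, divide $[0,1/2]^d$ into $r^d$ equal cubes, where $r=\lceil M^{1/d}\rceil$, and keep $M$ of them. Let $U_j$ be the concentric cube of half the side length in cube $j$. Let $\psi_j$ be a rescaled copy of a fixed smooth bump, supported in cube $j$ and equal to one on $U_j$. The supports are disjoint, so for every integer $i\ge0$, the squared $H^i$ norm of $\sum_{j\in J}\psi_j$ is $O(|J|r^{2i-d})$. The Sobolev interpolation inequality extends this to $i=s$, which is (8). Finally, let $U_0=[3/4,1]^d$ and $f_1=\delta+\delta_*\chi$, where $\chi$ is smooth, zero on $[0,1/2]^d$, and one on $U_0$.

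Choose $\delta_*\le1/4$ so small that $\|f_1\|\le1$ and $4C_1\delta_*^2\le1$. Set

$$
M=\Big\lfloor\min\big\{\max\{1,n\}^{\frac p{1+p}},\ (C_1H^2)^{-\frac p{1-p}}\big\}\Big\rfloor,\qquad
m=\Big\lfloor\frac{M^{-(1-p)/p}}{C_1H^2}\Big\rfloor,
$$

where the second entry of the minimum is omitted for $p=1$. Both integers are at least one. By (8), $g_J=H\sum_{j\in J}\psi_j$ lies in the unit ball whenever $|J|\le m$.

If $n\ge1$, then $n\ge M^{(1+p)/p}$, and thus $mn/M\ge M/(2C_1H^2)$. If $n<1$, then $M=1$, and thus $Kmn/M\ge n$. In both cases, Lemma 4 gives $R_T\ge c\min\{\delta n,KM/\delta\}$. This is at least a constant times the minimum in $\Psi_p$ at $\delta$.

All gaps are at least $\delta$, and they exceed $\delta_*$ outside a set of probability $N(\delta)/T$. The instance therefore has profile $N$. In the Matérn case, we take the contexts uniform within each $U_j$. The sets $U_1,\dots,U_M$ have total volume $M(4r)^{-d}\ge8^{-d}$, and $U_0$ has volume $4^{-d}$. This bounds the density. ∎

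### B. Proof of Proposition 1

The class has grown, so the lower bound remains valid. For the upper bound, let $T$ be large, let constants depend on $K$, $\alpha$, $C_0$, and the kernel, and recall that $\gamma(z)\le\kappa z^p$.

The *spread* of a round, at a given step of the algorithm, is $\max_{a\in S}f_a(x_t)-\min_{a\in S}f_a(x_t)$. The round is *flat* if its spread is zero. Before the calls of every layer, we place $\bar\ell$ filters in series. Their purpose is to end flat rounds early.

**The filter.** Let $\eta=T^{-1/(2+2p+\alpha)}$ and $A=C'L$, with a large constant $C'$. A filter divides its incoming rounds into blocks of lengths $n=1,2,4,\dots$. For each block, it uses fresh stages $i=0,\dots,\log_2n$, with

$$
q_i=2^i/n,\qquad\eta_i=\max\{\eta,2^{-i/(2+2p)}\},\qquad\tau_i=\eta_i^{-2p},\qquad\epsilon_i=A\eta_i.
$$

Stage $i$ keeps one ridge estimate per arm, with parameter $\tau_i$. A round starts at stage 0. At stage $i$, it is treated as follows.

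- With probability $q_i$, the stage plays a uniformly random arm of $S$, stores the reward, and ends the round.
- Otherwise, the stage tests whether all arms in $S$ have $w^2\le\epsilon_i^2/L$ and their estimates differ by at most $4\epsilon_i$. If so, the round moves to stage $i+1$. If not, it leaves the filter and continues.

Information still flows only forward. Hence Corollary 1 remains valid for the estimators, and Lemma 1(b) applies to every stage.

Condition on the inputs of a block, and fix a stage $i$ and an arm $a$. Each arriving round with $a\in S$ is stored for this arm with probability at least $q_i/K$. In expectation, at most $2^i$ rounds are stored. Also, $w^2\le1/\tau_i\le1$. We sum over these arrivals and argue as in Lemma 3. Lemma 1(c), Jensen's inequality, and $2^i\ge\eta_i^{-2-2p}$ give

$$
\mathbb E\sum b^2\le\frac{2K\tau_i}{q_i}\le2Kn\eta_i^2,\qquad
\mathbb E\sum w^2\le\frac{2K\kappa}{q_i}\Big(\frac{2^i}{\tau_i}\Big)^p\le2K\kappa n\eta_i^2. \tag{9}
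$$

**Few flat rounds continue.** A flat round fails a test only if some arm has $w^2>\epsilon_i^2/L$, or a bias or noise error above $\epsilon_i$. By (9) and Lemma 1(b), the expected number of flat rounds that leave a block is at most

$$
n\Big(\frac{2K^2L(\kappa L+1)}{A^2}+\frac LT\Big)\le\frac n8.
$$

The lengths of the started blocks sum to at most twice the number of inputs. So the expected number of flat outputs of a filter is at most a quarter of its expected number of inputs. Suppose that, in expectation, $Y$ non-flat rounds enter the first filter of a layer. After $\bar\ell$ filters, at most $Y+1$ flat rounds remain in expectation.

**Regret of charged rounds.** Charge rounds as in Theorem 1, but only if they are non-flat at the layer in question. If a round is flat at its first request or wrong answer, all remaining arms are optimal, and it has no regret. A non-flat round that satisfies (4) is counted by $N(\delta_\ell)$. Thus (6) becomes

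$$
\mathbb EC_\ell\le N_\ell,\qquad\mathbb ET_\ell\le1+2\Big(N_\ell+\sum_{j<\ell}\mathbb EC_j\Big).
$$

The induction goes through with $4N_\ell+1$ in place of $2N_\ell$, which changes only its constant. Charged rounds therefore cost $O(L^3T^{e(p,\alpha)})$. Uncharged rounds that do not end in a filter cost at most 2 in total.

**Regret in the filters.** An uncharged round that ends in a filter has regret at most its spread. Stage 0 ends at most one round per block in expectation. A round that ends at stage $i+1$ has passed the test of stage $i$. In expectation, at most one round per stage passes it with a noise error above $\epsilon_i$. For the other rounds, the spread is at most

$$
6\epsilon_i+2\max_{a\in S}|b_a|\le\max\Big\{8\epsilon_i,\ \frac8{\epsilon_i}\sum_{a\in S}b_a^2\Big\},
$$

where $b_a$ is the bias for arm $a$ at stage $i$. We distinguish three cases.

1. The second entry of the maximum is larger. By (9) and $q_{i+1}=2q_i$, these rounds cost at most $32K^2\tau_i/\epsilon_i\le32K^2\eta^{-1-2p}$ per stage.
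2. Case 1 does not hold, and $\eta_i>\eta$. In expectation, at most $2^{i+1}=2\eta_i^{-2-2p}$ rounds end at stage $i+1$. They cost at most $16A\eta^{-1-2p}$.
3. Case 1 does not hold, and $\eta_i=\eta$. The regret of the round is then at most $8A\eta$. Over the whole run, such rounds cost at most $8A\eta\,N(8A\eta)=O(A^{1+\alpha}T\eta^{1+\alpha})$.

There are at most $L^4$ stages in total. Since $\eta^{-1-2p}=T\eta^{1+\alpha}=T^{(1+2p)/(2+2p+\alpha)}\le T^{e(p,\alpha)}$, the claim follows. ∎
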